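# Simulated Subtask Feedback (SSF) – Credit Assignment at the Cost of Information for Objectives with Low-Order Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical optimizers assign a child learner to each of $S$ subtasks, although a query reveals only one noisy aggregate value. We show that the children can nevertheless be given feedback whose joint law is, to any accuracy in total variation, that of direct and independent observations. We assume a finite product action set, Gaussian noise of known variance, and known bounds on the range and interaction order of the objective. A child's feedback is its Shapley value for a change of actions, which for an additive objective is the change in its own response.

For interactions of order at most two and any prior, we simulate $T$ adaptive rounds of this feedback with $\tilde O(T+I)$ expected aggregate queries, where $I$ is the mutual information between the objective and the feedback. At high accuracy, $\tilde\Omega(I)$ queries are necessary for every algorithm and every bounded prior, and $\Omega(T)$ are necessary in the worst case. For any fixed order, the upper bound holds with a resolvability index in place of $I$. A wrong prior can increase the cost but never breaks the accuracy guarantee.

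For additive objectives, every shift-invariant algorithm designed for direct observations keeps its regret on each instance, up to a polylogarithmic factor and an additive complexity term. This gives a direct-sum theorem for general classes of subtasks.

## 1 Introduction

Suppose that an objective is assembled from $S$ subtasks, and that an experiment returns only the noisy total. If each subtask could be observed separately, we could hand it to whichever optimizer suits it best. With aggregate feedback, we must first decide what each optimizer is told.

Guerra et al. [1] address this with Bidirectional Information Flow (BIF). Their parent model divides each observation among its children by a softmax rule, so that every child trains in a simulated environment. That environment is biased, and the bias is shown to vanish only when the children contribute equally. The authors identify nonlinear interactions and large numbers of children as limitations. For an additive objective, a faithful environment is easy to obtain by changing one child at a time, but $T$ rounds then cost order $ST$ queries. The basic question is therefore: *how many aggregate queries does a faithful simulated environment require?*

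We introduce Simulated Subtask Feedback (SSF), which replaces the product $ST$ by a sum. It rests on three mechanisms. **(1) Credit by rejection sampling** proposes all $S$ responses at once and uses the proposal to choose the queries that accept or reject it. **(2) A tested predictor** removes the part of the response that the parent already knows, so that an expensive round is paid for by what the parent learns. **(3) A sparse graph of comparisons** removes the children's unidentifiable offsets while keeping the regret low.

Our contributions are: **(1)** a simulation theorem for arbitrary adaptive algorithms and objectives of any fixed interaction order (Theorem 1); **(2)** lower bounds showing that, for order at most two, neither term of the cost $\tilde O(T+I)$ can be improved beyond logarithms (Theorem 2); and **(3)** for additive objectives, an instance-wise transfer of regret guarantees and a direct-sum theorem (Theorem 3, Corollary 1).

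## 2 Related Work

Hierarchical Gaussian process (GP) optimizers [1, 2] and additive GP bandits [3] build particular algorithms for aggregate feedback, while Wang et al. [4] assume that the components are observed. Hadamard designs [5] and action centering [6] extract unbiased estimates from confounded rewards. These works do not reproduce the joint law of an arbitrary algorithm's feedback.

In regression with independent design points, an additive component can be estimated as well as if the others were known [7]. Jirak, Meister and Rohde [8] prove asymptotic equivalence of additive regression to a white noise experiment. Those results concern smooth components and passive designs. Ours is non-asymptotic, needs no smoothness, and allows adaptive designs, but it loses logarithmic factors. In spirit it is closer to coin weighing [9] and to the compression of interactive protocols to their information cost [10]. We are not aware of an earlier reduction of this kind from aggregate to decomposed feedback.

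Several of our tools are borrowed. Our acceptance step is the Poisson form of a Bernoulli factory [11], used with clipped estimators as in the first-order rejection sampler of Chen, Chewi, Daskalakis and Rakhlin [12]. Their oracles evaluate a potential or its gradient at arbitrary real points. We must realize the estimator with feasible actions and bound the total cost by information. We also use Owen's formula for the Shapley value [13], paired sampling [14], and the resolvability analysis of tempered posteriors [15, 16].

## 3 Methodology

**Optimization Problem and Model Description.** Child $s\in\{1,\dots,S\}$ has a finite action set $\mathcal X_s$. A query at $x\in\mathcal X=\prod_s\mathcal X_s$ returns $F(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise. The objective has *order $D$* if it is a sum of functions that each depend on at most $D$ children. Additive objectives $F=\sum_s g_s(x_s)$ have order one. The objectives $g_1+g_2+\alpha g_1g_2$ and $(g_1+g_2+g_3)^2+2$ tested in [1] have order two.

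The learner knows $\sigma>0$, $D$, and a bound $V>0$ on the range of $F$. Let $d$ be the largest odd integer not exceeding $D$. Unspecified constants $C,c>0$ depend only on $d$. For a horizon $T$ and an accuracy $\eta\in(0,1/2]$, put
$$L=\log\big(T(2+V/\sigma)/\eta\big),\qquad P=C_0L,\qquad M=\lceil V^2/\sigma^2\rceil+1 .$$
The constants $C_0$, $C_1$ and $p_0$ used in this section depend only on $d$ and are fixed in Appendix A.

**Ideal Child Feedback – Shapley Values.** Moving a constant from one child to another leaves $F$ unchanged, so feedback must refer to differences. Given $a,b\in\mathcal X$ and $\varepsilon\in\{\pm1\}^S$, let $x^\varepsilon$ use $a_s$ where $\varepsilon_s=1$ and $b_s$ elsewhere. Then
$$f(\varepsilon)=F(x^\varepsilon)-F(x^{-\varepsilon})$$
is an odd multilinear polynomial of degree at most $d$. For any such polynomial $\Delta=\sum_A\hat\Delta(A)\prod_{s\in A}\varepsilon_s$, define
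$$\theta_s(\Delta)=\sum_{A\ni s}\hat\Delta(A)/|A| .$$
The number $\theta_s(f)$ is the Shapley value of child $s$ for the move from $b$ to $a$. These values conserve the signal: $\sum_s\theta_s(f)=F(a)-F(b)$. For additive $F$, they are $\theta_s(f)=g_s(a_s)-g_s(b_s)$.

**Definition 1 (Comparison Algorithm).** In each round $t=1,\dots,T$, a comparison algorithm chooses a pair $(a_t,b_t)$ from its random seed and past feedback. With $f_t$ the polynomial of this pair, it receives
$$Y_t=\theta(f_t)+\sigma\xi_t,\qquad \xi_t\sim\mathcal N(0,I_S)\ \text{independent}.$$
Its *transcript* $H$ consists of the seed and $Y_1,\dots,Y_T$.

The algorithm may consist of $S$ separate learners or of one central rule. Our task is to produce $H$ from aggregate queries.

**Probes.** A *probe* at $\varepsilon$ queries $x^\varepsilon$ and $x^{-\varepsilon}$ and subtracts the results. It returns $y=f(\varepsilon)+\mathcal N(0,2\sigma^2)$. Define the nodes
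$$\mathcal U=\{j/(2d):0\le j\le (d-1)/2\},\qquad \mathcal W=\{j/(2d):0\le j\le d\}.$$
Let $\mu$ be the law of $\varepsilon$ obtained by drawing $u\in\mathcal U$ uniformly and then independent signs of mean $u$. Write $\|\Delta\|^2=\mathbb E_\mu\Delta(\varepsilon)^2$. If $D\le2$, then $\mu$ is uniform and $\|\Delta\|$ is the Euclidean norm $|\theta(\Delta)|$.

Lemma 1 provides coefficients $c_{u,v}$, depending only on $d$, such that
$$\langle z,\theta(\Delta)\rangle=\frac1{|\mathcal U||\mathcal W|}\sum_{u\in\mathcal U,\,v\in\mathcal W}c_{u,v}\,\Delta(u\mathbf 1+vz)\qquad(z\in\mathbb R^S).\tag{1}$$

**Downward Information Flow – Credit by Rejection Sampling.** Tilting $\mathcal N(0,I_S)$ by $e^{\langle z,\delta\rangle}$ gives $\mathcal N(\delta,I_S)$. The tilt depends on the unknown vector $\delta$ through a single number, which a probe can estimate.

Let $m$ be a prediction of $f$, and let $i\ge1$ be an integer *level*. Put $n=\lceil C_1iP^{d+1}\rceil$ and $K=2\sqrt P$, and let $\mathrm{clip}_K$ denote coordinatewise projection onto $[-K,K]$. One *draw* proceeds as follows.

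1. Propose $z\sim\mathcal N(0,I_S)$ and set $\bar z=\mathrm{clip}_K(z)/K$.
2. Draw $k\sim\mathrm{Poisson}(2)$. Independently for $j=1,\dots,k$, choose $(u,v)\in\mathcal U\times\mathcal W$ uniformly, draw independent signs $\varepsilon_s$ with means $u+v\bar z_s$, probe at $\varepsilon$, and set
$$\Psi_j=\frac{K\,c_{u,v}\,(y-m(\varepsilon))}{\sigma\sqrt n}.$$
3. Accept $z$ with probability $\prod_{j\le k}\frac{1+\mathrm{clip}_1(\Psi_j)}2$. Otherwise return to step 1.

The routine $\mathrm{Sample}(m,i)$ makes $n$ draws $Z_1,\dots,Z_n$ and returns $\theta(m)+\frac{\sigma}{\sqrt n}\sum_jZ_j$.

**Parent Model – Prediction and Testing.** The parent keeps a distribution $w$ over objectives of order $D$, initialized at an arbitrary prior $\pi$. We write $f_t^{G}$ for the polynomial of round $t$ under a candidate objective $G$.

The routine $\mathrm{Test}(m,i)$ makes $\lceil5P/p_0^2\rceil$ independent probes with $\varepsilon\sim\mu$. It passes if the fraction with $(y-m(\varepsilon))^2>9i\sigma^2/p_0$ is below $2p_0/3$.

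**Algorithm 1 (Simulated Subtask Feedback).** For $t=1,\dots,T$:

1. Receive $(a_t,b_t)$ from the children and set $i=1$.
2. If $i=M$, set $m=0$ and go to step 6.
3. Draw $G\sim w$, set $m=f_t^G$, and run $\mathrm{Test}(m,i)$.
4. Make one further probe with $\varepsilon\sim\mu$. Multiply $w(dG')$ by $\exp\!\big(-(y-f_t^{G'}(\varepsilon))^2/(8i\sigma^2)\big)$ and renormalize.
5. If the test failed, increase $i$ by one and go to step 2.
6. Send $Y_t=\mathrm{Sample}(m,i)$ to the children.

For a GP prior, step 4 is ordinary GP conditioning with noise variance $4i\sigma^2$.

## 4 Theoretical Analysis

**Simulation at the Cost of Information.**

**Assumption 1 (Bounded Order).** $F$ has order $D$.

**Assumption 2 (Bounded Range).** $\max F-\min F\le V$.

For a sequence of pairs, define the *resolvability*
$$J=-\log\int e^{-Q(F,G)}\,\pi(dG),\qquad Q(F,G)=\sigma^{-2}\sum_t\|f_t^F-f_t^G\|^2 .\tag{2}$$
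We write $\mathbb EJ$ for its expectation over the pairs chosen under the ideal feedback of Definition 1. The number of aggregate queries is denoted by $N$.

**Theorem 1 (Simulation).** *Run SSF with any $T$-round comparison algorithm and any prior $\pi$ on objectives of order $D$. For every $F$ satisfying Assumptions 1 and 2:*

*(i) The simulated transcript is within total variation distance $\eta$ of the ideal transcript.*

*(ii) $\mathbb EN\le CL^{d+1}(T+L\,\mathbb EJ)$.*

*Moreover:*

*(iii) If $D\le2$, $F\sim\pi$, and Assumption 2 holds almost surely, then*
$$\mathbb EN\le CL^2(T+L\,I),$$
*where $I=I(F;H)$ is the mutual information between $F$ and the ideal transcript.*

The number of children does not appear explicitly in these bounds. The prior in (iii) may couple the children arbitrarily. Part (i) holds even if the prior is wrong, so a mismatched parent kernel costs queries without affecting the accuracy guarantee.

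For a class $\mathcal G_s$ of functions on $\mathcal X_s$, let $\mathcal N_s(\alpha)$ be its covering number in the supremum norm modulo constants, and put
$$\Gamma_s=\inf_{\alpha>0}\big[\log\mathcal N_s(\alpha)+4T\alpha^2/\sigma^2\big].$$
For a kernel $k_s$, let $\|\cdot\|_{k_s}$ be its RKHS norm. Let $\gamma_n(k_s)=\max\frac12\log\det(\mathbf I+\sigma^{-2}\mathbf K)$ be its information gain [18], maximized over Gram matrices of $n$ points with repetition allowed.

**Proposition 1 (Resolvability Bounds).** *The following hold for every sequence of at most $T$ pairs.*

*(a) For any order, $J\le\log(1/\pi(\{F\}))$.*

*(b) There is a prior with $J\le1+\sum_s\Gamma_s$ for all $F=\sum_sg_s$ with $g_s\in\mathcal G_s$.*

*(c) If $F=\sum_sg_s$ and $\pi$ is the law of a sum of independent $\mathcal{GP}(0,k_s)$ functions, then*
$$J\le\sum_s\Big(\tfrac12\|g_s\|_{k_s}^2+4\gamma_{2T}(k_s)\Big).$$

Thus GP children of bounded RKHS norm cost $\tilde O\big(T+\sum_s(1+\gamma_{2T}(k_s))\big)$ queries in place of order $ST$.

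**Optimality.** An *$\eta$-simulator* for a comparison algorithm and a prior $\pi$ is any adaptive procedure that uses aggregate queries and satisfies Theorem 1(i) for $\pi$-almost every $F$.

**Theorem 2 (Lower Bounds).**

*(a) Let $\pi$ be any prior on objectives of order two with values in $[0,V]$, and let $\eta\le(1+4TV^2/\sigma^2)^{-2}$. For every comparison algorithm, every $\eta$-simulator satisfies*
$$\mathbb EN\ge\frac{2(I-2)}{\log\big(1+V^2/(4\sigma^2)\big)} .$$

*(b) If $|\mathcal X_1|\ge2$, $V\ge\sigma/\sqrt T$ and $\eta\le0.1$, there are a comparison algorithm and a prior on two additive objectives of range at most $V$ for which every $\eta$-simulator has $\mathbb EN\ge T/5$.*

Part (a) also shows why the parent must learn. Give each child two actions whose responses differ by an independent uniform sign times $\sigma$. One comparison then carries $\Omega(S)$ information. For large $S$, an accurate routine that starts every round afresh must spend $\Omega(S/\log S)$ queries per round. Since $I\le S\log2$ for all $T$, SSF spends $\tilde O(T+S)$ in total.

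Some restriction on the order is also necessary. Let $F_j$ equal $S^2\sigma$ at the single point where child $j$ plays $a_j$ and every other child $s$ plays $b_s$, and zero elsewhere. Child $j$ has Shapley value $S\sigma$ and the others have negative values, so one ideal round identifies $j$ with high probability. Aggregate queries test one candidate at a time and need $\Omega(S)$ attempts, although $J\le\log S$ under the uniform prior.

**Regret with Additive Structure.** Let $F=\sum_sg_s$, and write $g(x)=(g_s(x_s))_s$ and $r(x)=\max F-F(x)$. A *decomposed algorithm* plays $x_0,\dots,x_{T-1}$ and observes $O_t=g(x_t)+\sigma\xi_t\in\mathbb R^S$. Its regret is $R_T=\mathbb E\sum_tr(x_t)$.

We call it *shift-invariant* if it uses the observations only through the differences $O_t-O_0$. Any rule, including UCB, expected improvement and Thompson sampling, becomes shift-invariant when it is run on these centered data.

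**Theorem 3 (Regret Transfer).** *Let $T\ge2$, and fix a shift-invariant decomposed algorithm and a prior on additive objectives. There is a procedure using only aggregate queries with the following properties, for every additive $F$ satisfying Assumption 2.*

*(i) It reproduces the law of $(x_t,O_t-O_0)_{t<T}$ within total variation distance $\eta$.*

*(ii) It makes at least $T$ queries, and the expected total regret of all its queries is at most*
$$CL^5R_T+CL^6V\,(1+\mathbb EJ_0),$$
*where $J_0$ is the resolvability of the pairs $(x_t,x_0)$, $1\le t<T$, under decomposed feedback.*

The comparison is made on each instance, so gap-dependent guarantees transfer along with worst-case ones. For the next result, let $R_T(\mathcal G_s)$ be the minimax regret of child $s$ observed directly with noise variance $\sigma^2$. Let $R_T^{\rm agg}$ be the minimax regret over all sums $\sum_sg_s$, $g_s\in\mathcal G_s$, under aggregate feedback.

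**Corollary 1 (Direct Sum).** *Suppose each $\mathcal G_s$ is closed under adding constants and consists of functions of range at most $V/S$. For $T\ge2$, with $L$ evaluated at $\eta=1/2$,*
$$\sum_sR_T(\mathcal G_s)\ \le\ R_T^{\rm agg}\ \le\ CL^5\sum_sR_T(\mathcal G_s)+CL^6V\Big(1+\sum_s\Gamma_s\Big).$$
*The last term cannot be dropped. For $\sigma=1$, $V=S\ge2$ and each integer $k\ge4$, there are such classes with $\Gamma_s\le k$ and $R_T(\mathcal G_s)=O(k\log(kT))$, but*
$$R_T^{\rm agg}\ge c\min\{ST,\ S^2k/\log S\}.$$

Aggregation therefore costs only a polylogarithmic factor once the children's total regret exceeds $V(1+\sum_s\Gamma_s)$. No linear, convex or smooth structure is required of the classes.

## 5 Conclusion

Under our assumptions, the simulated environment that BIF aims for can be built faithfully. For interactions of order at most two, its cost is the number of rounds plus the information delivered, up to logarithms. For additive objectives, the regret guarantees of shift-invariant decomposed algorithms carry over, with an additive term that is necessary in general.

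Several limitations remain. The constants and logarithmic factors are large, and we report no experiments. The protocol must be able to query every mixture of two actions. Each child receives the noise level of the aggregate measurement. Maintaining $w$ may be computationally hard for non-Gaussian priors. For non-additive objectives we prove accuracy and query bounds but no regret bound, and for order above two we do not claim that $J$ is the optimal complexity.

## Appendix A. Analysis of Simulated Subtask Feedback

### A.1 Problem Setup and Notation

Throughout, $\Delta$ is an odd multilinear polynomial of degree at most $d$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. We use two standard facts.

The first is hypercontractivity [17, Chapter 10]. For independent signs that take each value with probability at least $1/4$, and for $p\ge2$,
$$\|\Delta(\varepsilon)\|_p\le(2\sqrt p)^d\,\|\Delta(\varepsilon)\|_2 .$$

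The second is the Donsker–Varadhan inequality,
$$-\log\int e^{-h}\,d\pi\le\mathrm{KL}(\nu\|\pi)+\int h\,d\nu,\tag{3}$$
with equality for $\nu\propto e^{-h}\pi$.

### A.2 Foundational Lemmas

**Lemma 1 (Interpolation).** *Identity (1) holds with coefficients depending only on $d$.*

*Proof.* We have
$$\partial_v\Delta(u\mathbf 1+vz)\big|_{v=0}=\sum_A\hat\Delta(A)\,u^{|A|-1}\sum_{s\in A}z_s .$$
Its integral over $u\in[0,1]$ is $\langle z,\theta(\Delta)\rangle$. For fixed $u$, the function $\Delta(u\mathbf 1+vz)$ has degree at most $d$ in $v$. Its derivative at zero is therefore a fixed linear combination of its values on $\mathcal W$.

Only odd $|A|$ occur, so the displayed derivative is a polynomial in $u^2$ of degree at most $(d-1)/2$. Its integral is a fixed linear combination of its values on $\mathcal U$. Composing the two combinations gives (1). ∎

**Lemma 2 (Moments).** *Let $R=\Delta(\varepsilon)+\zeta$, where $\varepsilon\sim\mu$ and $\zeta$ is an independent centered Gaussian, possibly zero. There are $\kappa,p_0>0$, depending only on $d$, such that*
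$$\|R\|_p\le\kappa p^{d/2}\|R\|_2\quad(p\ge2),\qquad \Pr\big(R^2\ge\tfrac12\mathbb ER^2\big)\ge p_0 .$$

*Proof.* The law $\mu$ is a uniform mixture of at most $d$ product laws. Under each of them, $\Delta$ has $L^2$ norm at most $\sqrt d\,\|\Delta\|$. Hypercontractivity gives $\|\Delta(\varepsilon)\|_p\le(2\sqrt p)^d\sqrt d\,\|\Delta\|$. Also $\|\zeta\|_p\le\sqrt p\,\|\zeta\|_2$.

Both $\|\Delta\|$ and $\|\zeta\|_2$ are at most $\|R\|_2$, so $\kappa=2^d\sqrt d+1$ works. The Paley–Zygmund inequality applied to $R^2$ gives the second claim with $p_0=\frac14(2^d\kappa)^{-4}$. ∎

Call $m$ *valid at level $i$* if $\|f-m\|^2\le18i\sigma^2/p_0$. Since $|f|\le V$, the predictor $m=0$ is valid at level $M$.

**Lemma 3 (Test).** *If $\|f-m\|^2\le i\sigma^2$, the test fails with probability at most $e^{-P}$. If $m$ is not valid at level $i$, it passes with probability at most $e^{-P}$.*

*Proof.* Let $R=y-m(\varepsilon)$. In the first case $\mathbb ER^2\le3i\sigma^2$. By Markov's inequality, a probe exceeds the threshold with probability at most $p_0/3$. In the second case, Lemma 2 shows that it does so with probability at least $p_0$. Hoeffding's inequality bounds either error by $\exp\big(-2(5P/p_0^2)(p_0/3)^2\big)\le e^{-P}$. ∎

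**Lemma 4 (Sampler).** *$\mathrm{Sample}(m,i)$ makes at most $2e^2n$ probes in expectation. If $C_1$ is large enough and $m$ is valid at level $i$, its output is within total variation distance $11ne^{-P}$ of $\mathcal N(\theta(f),\sigma^2I_S)$.*

*Proof.* Let $\Psi$ be one of the estimators and put $\psi(z)=\mathbb E[\mathrm{clip}_1(\Psi)\mid z]\in[-1,1]$. Given $z$, the acceptance probability is
$$\mathbb E\Big(\frac{1+\psi(z)}2\Big)^k=e^{\psi(z)-1}\ge e^{-2}.$$
Wald's identity gives the bound on the number of probes. An accepted point has density proportional to $e^{\psi}$ with respect to $\mathcal N(0,I_S)$.

Now let $m$ be valid and put $\delta=\theta(f-m)/(\sigma\sqrt n)$. By multilinearity and (1),
$$\mathbb E[\Psi\mid z]=\langle K\bar z,\delta\rangle .$$
The coordinates of $\bar z$ are independent and symmetric. Hence, *after averaging over $z$*, the signs given $(u,v)$ are independent with mean $u$, and $\varepsilon$ has law $\mu$. Lemma 2 and validity give
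$$\|\Psi\|_{2P}\le CK(2P)^{d/2}\sqrt{i/n}\le1/e,$$
where the last step holds for a choice of $C_1\ge1$ depending only on $d$. Therefore
$$\|\psi-\langle K\bar z,\delta\rangle\|_2^2\le\mathbb E\big[\Psi^2\mathbf 1_{|\Psi|>1}\big]\le\mathbb E|\Psi|^{2P}\le e^{-2P}.$$

The coordinates of $z-K\bar z$ are independent and centered, with variance $\mathbb E(|z_1|-K)_+^2\le e^{-K^2/2}=e^{-2P}$. So $\|\langle z-K\bar z,\delta\rangle\|_2\le|\delta|e^{-P}$. This gives
$$|\delta|=\|\langle z,\delta\rangle\|_2\le\|\Psi\|_2+|\delta|e^{-P},$$
and hence $|\delta|\le1$. Combining the two errors, $\|\psi-\langle z,\delta\rangle\|_2\le2e^{-P}$.

We have $|e^x-e^{x'}|\le|x-x'|(e^x+e^{x'})$, as well as $e^\psi\le e$ and $\|e^{\langle z,\delta\rangle}\|_2=e^{|\delta|^2}\le e$. By Cauchy–Schwarz,
$$\mathbb E\big|e^{\psi}-e^{\langle z,\delta\rangle}\big|\le4e\cdot e^{-P}\le11e^{-P}.$$
Since $\mathbb Ee^{\langle z,\delta\rangle}\ge1$, the two normalized tilts are within total variation distance $11e^{-P}$. The second tilt is $\mathcal N(\delta,I_S)$. Finally, $n$ exact independent draws from this law would give an output with mean $\theta(m)+\sigma\sqrt n\,\delta=\theta(f)$ and covariance $\sigma^2I_S$. ∎

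### A.3 Bounding the Number of Levels

Let $i_t$ be the level at which round $t$ calls the sampler.

**Lemma 5 (Learning).** *Fix a sequence of $T$ pairs in advance and run steps 1–5 on it. Then*
$$\mathbb E\sum_t(i_t-1)\le CLJ+TMe^{-P}.$$

*Proof.* A *stage* is a visited pair $(t,i)$ with $i<M$. There are at most $TM$ stages. At a given stage, write $\Delta_G=f_t^F-f_t^G$, and let
$$\beta=w\{G:\|\Delta_G\|^2>i\sigma^2\}$$
be computed before the update. By Lemma 3, the test fails with conditional probability at most $\beta+e^{-P}$. The sum $\sum_t(i_t-1)$ counts the failed tests, so it suffices to bound $\mathbb E\sum\beta$, summed over stages.

Write the probe in step 4 as $y=f_t^F(\varepsilon)+\zeta$. Up to a factor independent of $G$, the update multiplies $w$ by $e^{-\lambda(G)}$, where
$$\lambda(G)=\frac{\Delta_G(\varepsilon)^2+2\zeta\Delta_G(\varepsilon)}{8i\sigma^2}.$$
Integrating over $\zeta\sim\mathcal N(0,2\sigma^2)$ gives
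$$\mathbb E_\zeta\,e^{-\lambda(G)}\le\exp\big(-\Delta_G(\varepsilon)^2/(16i\sigma^2)\big)\le1 .$$
If $\|\Delta_G\|^2>i\sigma^2$, Lemma 2 gives $\Delta_G(\varepsilon)^2\ge i\sigma^2/2$ with probability at least $p_0$. Thus $\rho=\int e^{-\lambda}dw$ satisfies
$$\mathbb E[1-\rho\mid\text{past}]\ge c_0\beta,\qquad c_0=p_0(1-e^{-1/32}).$$

The product of the factors $\rho$ over all stages is $\int e^{-\sum\lambda}d\pi$. Take $\nu\propto e^{-Q(F,\cdot)}\pi$, which is deterministic because the pairs are fixed. By $1-\rho\le-\log\rho$ and (3),
$$c_0\,\mathbb E\sum\beta\le\mathrm{KL}(\nu\|\pi)+\int\mathbb E\sum\lambda(G)\,\nu(dG).$$

Whether a stage is visited is decided before its probe. The conditional mean of $\lambda(G)$ at that stage is $\|\Delta_G\|^2/(8i\sigma^2)$. Summing over $i<M$ and $t$ gives $\mathbb E\sum\lambda(G)\le(1+\log M)\,Q(F,G)$. Equality in (3) says $\mathrm{KL}(\nu\|\pi)+\int Q\,d\nu=J$. Hence $c_0\,\mathbb E\sum\beta\le(1+\log M)J\le3LJ$. ∎

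**Lemma 6 (Resolvability and Information).** *Under the hypotheses of Theorem 1(iii), $\mathbb EJ\le9I$.*

*Proof.* Let $p_F(H)$ be the Gaussian likelihood of the feedback given the seed. Write $\theta_t^F=\theta(f_t^F)$. Since $d=1$, we have $Q(F,G)=\sigma^{-2}\sum_t|\theta_t^G-\theta_t^F|^2$. Define
$$W=\frac12\log\frac{p_G(H)}{p_F(H)}+\frac{Q(F,G)}8=\sum_t\frac{\langle\theta_t^G-\theta_t^F,\xi_t\rangle}{2\sigma}-\frac{Q(F,G)}8 .$$
If $G\sim\pi$ is independent of $(F,H)$, then $e^W$ is the final value of an exponential martingale, so $\mathbb Ee^W=1$.

Now draw $G$ from the posterior given $H$, conditionally independently of $F$. The divergence of this joint law from the previous one is $I$, so (3) gives $\mathbb EW\le I$. Under the new law, $F$ and $G$ are exchangeable given $H$. The log-likelihood ratio is integrable because $|\theta_t^F|,|\theta_t^G|\le V$, and so it has mean zero. Hence $\mathbb EQ(F,G)\le8I$.

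Applying (3) to (2), with $\nu$ the posterior, gives $\mathbb EJ\le I+8I$. ∎

### A.4 Proof of Theorem 1

Define an *ideal run* in which the sampler's output is replaced by $\theta(f_t)+\sigma\xi_t$, with fresh independent noise. Its transcript has the law in Definition 1.

The sampler's probes affect later rounds only through $Y_t$. We can therefore couple the real and ideal runs until either an invalid predictor passes a test or the coupling supplied by Lemma 4 fails. By Lemmas 3 and 4, and since $n\le2C_1MP^{d+1}$, this happens with probability at most
$$TM\,(1+22C_1P^{d+1})\,e^{-P}\le TMe^{-P/2}\le\frac{\eta}{TM}.\tag{4}$$
Here we choose $C_0\ge8$ so large that $1+22C_1P^{d+1}\le e^{P/2}$ for all $P\ge C_0$, and we use $(TM)^2/\eta\le e^{4L}$. This proves (i).

For later use we prove a weighted form of (ii). Let $\phi(a,b)\in[0,1]$ be any function, let $\phi_t=\phi(a_t,b_t)$, and let $N_t$ count the queries of round $t$. Steps 3 and 4 use at most $CPi_t$ queries. By Lemma 4, the sampler uses at most $CP^{d+1}i_t$ queries in conditional expectation, whether or not $m$ is valid. Since $\sum_ti_t\le TM$ always, (4) gives
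$$\mathbb E\sum_tN_t\phi_t\le CL^{d+1}\Big(\mathbb E_{\rm ideal}\sum_ti_t\phi_t+1\Big).$$

In the ideal run, the transcript is independent of the randomness used in steps 3 and 4. We may thus condition on it and apply Lemma 5. Using $i_t\phi_t\le\phi_t+(i_t-1)$ and $TMe^{-P}\le1$,
$$\mathbb E\sum_tN_t\phi_t\le CL^{d+1}\Big(\mathbb E_{\rm ideal}\sum_t\phi_t+L\,\mathbb EJ+1\Big).\tag{5}$$
Taking $\phi\equiv1$ proves (ii). Averaging over $F\sim\pi$ and applying Lemma 6 proves (iii). ∎

### A.5 Proof of Proposition 1

For (a), restrict the integral in (2) to $G=F$.

For (b), choose $\alpha_s$ attaining $\Gamma_s$ to within $1/S$. Draw the children independently and uniformly from minimal $\alpha_s$-nets. Some tuple has mass $\prod_s\mathcal N_s(\alpha_s)^{-1}$ and approximates every difference $g_s(a_s)-g_s(b_s)$ to within $2\alpha_s$. For this tuple, $Q\le4T\sum_s\alpha_s^2/\sigma^2$. Restricting (2) to it gives the bound.

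For (c), the integral factors over the children. Fix $s$, let $h\sim\mathcal{GP}(0,k_s)$, and put $q(h)=\sigma^{-2}\sum_t(h(a_{t,s})-h(b_{t,s}))^2$. The Cameron–Martin formula gives
$$\mathbb Ee^{-q(h-g_s)}=e^{-\|g_s\|_{k_s}^2/2}\;\mathbb Ee^{-q(h)+\Lambda(h)}$$
for a linear functional $\Lambda$. By the symmetry $h\mapsto-h$ and $\cosh\ge1$, the last expectation is at least $\mathbb Ee^{-q(h)}$.

Next, $q(h)$ is at most $2\sigma^{-2}$ times the sum of the squared values of $h$ at the endpoints of the pairs. If $\mathbf K$ is the Gram matrix of these at most $2T$ points, then
$$-\log\mathbb Ee^{-q(h)}\le\tfrac12\log\det(\mathbf I+4\sigma^{-2}\mathbf K)\le4\gamma_{2T}(k_s).\qquad∎$$

## Appendix B. Lower Bounds for Simulation

**Proof of Theorem 2(a).** Let $\hat H$ be the simulated transcript. Given the past, the mean of a query lies in $[0,V]$ and so has variance at most $V^2/4$. The chain rule, the Gaussian capacity bound and data processing give
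$$I(F;\hat H)\le\tfrac12\log\big(1+V^2/(4\sigma^2)\big)\,\mathbb EN .\tag{6}$$
It remains to show that $I(F;\hat H)\ge I-2$.

Let $\bar p=\int p_G\,\pi(dG)$ and $h(F,H)=\log(1+p_F(H)/\bar p(H))\ge0$. For each transcript, $\int e^h\,d\pi=2$. Hence (3) gives $I(F;\hat H)\ge\mathbb Eh(F,\hat H)-\log2$.

Couple $H$ and $\hat H$ given $F$ so that they differ with probability at most $\eta$. Since $\mathbb Eh(F,H)\ge I$, Cauchy–Schwarz gives
$$\mathbb Eh(F,\hat H)\ge I-\sqrt\eta\,\|h(F,H)\|_2 .$$

Put $q=4TV^2/\sigma^2$, an upper bound on $Q(F,G)$. For fixed $F$ and $G$, the variable $\log(p_F/p_G)$ is $Q/2$ plus a martingale with second moment at most $q$. Jensen's inequality gives $\log(p_F/\bar p)\le\int\log(p_F/p_G)\,\pi(dG)$. Therefore
$$\|h(F,H)\|_2\le\log2+q/2+\sqrt q\le1.2\,(1+q).$$
Since $\sqrt\eta\le1/(1+q)$, we obtain $I(F;\hat H)\ge I-1.2-\log2\ge I-2$. ∎

**Proof of Theorem 2(b).** Fix $a,b$ with $a_1\ne b_1$, and compare them in every round. Take the uniform prior on $F_\pm(x)=\pm(\sigma/\sqrt T)\,\mathbf 1\{x_1=a_1\}$.

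The two ideal transcripts have the same total variation distance as $\mathcal N(1,1)$ and $\mathcal N(-1,1)$, which exceeds $0.68$. The simulated transcripts therefore have distance at least $0.48$. Each aggregate query contributes at most $2/T$ to the divergence between the two hypotheses. Pinsker's inequality gives $0.48\le\sqrt{\mathbb E_\pm N/T}$ under either hypothesis. ∎

## Appendix C. Regret Analysis for Additive Objectives

### C.1 A Sparse Graph of Comparisons

Comparing every action with $x_0$ would query a possibly poor action in every round. We use a graph in which each action appears only logarithmically often.

Let $\ell=\lceil\log_2T\rceil$. Join $k$ to $k-2^j$ whenever $2^j\le k<T$. Every index is an endpoint of at most $2\ell$ edges. For an edge $e=(k,k-2^j)$, put $u_e=g(x_k)-g(x_{k-2^j})$.

**Lemma 7 (Routing).** *There is a deterministic matrix $B$, with operator norm at most $\ell$, such that for $1\le t<T$,*
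$$g(x_t)-\frac1t\sum_{i<t}g(x_i)=\sum_eB_{t,e}\,u_e .$$
*Row $t$ involves only edges whose endpoints are at most $t$.*

*Proof.* Route from $t$ to $i<t$ by subtracting the powers of two in the binary expansion of $t-i$, in increasing order. Let $B_{t,e}$ be $1/t$ times the number of routes from $t$ that use $e$. The identity follows by telescoping. Each row sum is at most $\ell$.

Fix $e=(k,k-2^j)$ and a gap $\tau=t-i$. A route with this gap can use $e$ only if $t=k+(\tau\bmod2^j)$. So each gap contributes to at most one row of the column, and it contributes $1/t\le1/\tau$. Each column sum is thus at most $\sum_{\tau<2^\ell}1/\tau\le\ell$. The Schur test finishes the proof. ∎

### C.2 Proof of Theorem 3

The residuals $E_t=O_t-\frac1t\sum_{i<t}O_i$ and the differences $O_t-O_0$ determine each other causally. The noise terms of $E_1,\dots,E_{T-1}$ are jointly Gaussian and uncorrelated. They are therefore independent, with covariances $\sigma^2(1+1/t)I_S$.

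We construct a comparison algorithm that reproduces these residuals exactly under ideal feedback. Before the first round, it draws, independently for each child, a centered Gaussian vector indexed by $t$ with covariance
$$\sigma^2\big(\mathrm{diag}(1+1/t)-BB^\top/\ell^2\big).$$
This matrix is positive semidefinite by Lemma 7. Collect the entries with index $t$ into $\zeta_t\in\mathbb R^S$.

When the decomposed algorithm chooses $x_t$, compare the actions at the ends of each edge $(t,t-2^j)$ exactly $\ell^2$ times. Average the feedback to obtain $\hat u_e$, and return
$$E_t=\sum_eB_{t,e}\,\hat u_e+\zeta_t .$$
The errors $\hat u_e-u_e$ form an independent $\mathcal N(0,\sigma^2I_S/\ell^2)$ array, whose index set does not depend on the actions. The noise array of $(E_t)$ thus has exactly the required law. The actions are the same function of this array and the seed as under decomposed feedback.

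This comparison algorithm has a deterministic number of rounds between $T-1$ and $T\ell^3$. Run it with SSF. Its logarithmic parameter is at most $CL$, and Theorem 1(i) proves (i). Every comparison uses at least two queries, so there are at least $T$ queries.

By additivity, the two queries of any probe for $(a,b)$ have total regret exactly $r(a)+r(b)$. Apply (5) with $d=1$ and $\phi=(r(a)+r(b))/(2V)$. The expected regret of all queries is at most
$$CL^2\Big(\mathbb E_{\rm ideal}\sum_{\text{comparisons}}\big(r(a)+r(b)\big)+V(L\,\mathbb EJ+1)\Big).$$
Each index occurs in at most $2\ell^3$ comparisons, so the first term in parentheses is at most $2\ell^3R_T$.

It remains to compare $J$ with $J_0$. For $G=\sum_sg_s'$, put $v_t=(g-g')(x_t)-(g-g')(x_0)$, and let $Q_0$ be the quantity in (2) for the pairs $(x_t,x_0)$. Then
$$Q=\frac{\ell^2}{\sigma^2}\sum_{\text{edges }(k,i)}|v_k-v_i|^2\le\frac{4\ell^3}{\sigma^2}\sum_t|v_t|^2=4\ell^3Q_0 .$$
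Jensen's inequality gives $J\le4\ell^3J_0$. Since $\ell\le CL$, this proves (ii). ∎

### C.3 Proof of Corollary 1

*Upper bound.* Play an arbitrary $x_0$, at regret at most $V$. Then run a nearly minimax algorithm for each child on the data $O_{t,s}-O_{0,s}$. Conditionally on $O_0$, these are exact noisy observations of $g_s-O_{0,s}\in\mathcal G_s$. The resulting algorithm is shift-invariant, and its regret is at most $V+\sum_sR_T(\mathcal G_s)$ plus an arbitrarily small amount. Apply Theorem 3 with the prior of Proposition 1(b), and stop after $T$ queries.

*Lower bound.* The action sets are finite and the model is dominated. By the minimax theorem, each child has a finitely supported prior whose Bayes regret is arbitrarily close to $R_T(\mathcal G_s)$. Draw the children independently from these priors.

Any aggregate algorithm induces an algorithm for child $s$ alone: sample the other children privately and add their responses to the observations. The regret incurred on coordinate $s$ is therefore at least that child's Bayes regret. Summing over $s$ gives the lower bound.

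*Necessity of the last term.* Give each child a secret $\omega\in\{0,1\}^k$ and three kinds of action:

- a null action of value $0$;
- an action of value $\omega_j/2$ for each $j\le k$;
- a guess $\omega'$ of value $\mathbf 1\{\omega'=\omega\}$ for each $\omega'\in\{0,1\}^k$.

Close this class under adding constants. Then $\Gamma_s\le k\log2$. A directly observed child can play each of the first $k+1$ actions $O(\log(kT))$ times and identify $\omega$ with probability at least $1-1/T$. Hence $R_T(\mathcal G_s)=O(k\log(kT))$.

Under aggregate feedback, draw the secrets independently and uniformly, with no added constants. As in (6), $n$ queries reveal at most $n\log S$ nats about all the secrets together. By independence, the amounts $I_s$ revealed about the individual secrets sum to at most $n\log S$.

Fano's inequality bounds the probability that child $s$ next plays its correct guess by $(I_s+\log2)/(k\log2)$. For $k\ge4$ and $n\le Sk\log2/(4\log S)$, the average of these probabilities over $s$ is at most $1/2$. Every other action loses at least $1/2$, so each such round has expected regret at least $S/4$. Summing over these rounds proves the claim. ∎
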